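# APPROXIMATION TO BAYES RISK BY DIFFERENCES OF THE BAYES ENVELOPE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note gives a short proof of the main theorem of Gilliland [3] on the repeated play of a game with bounded loss. That theorem bounds, above and below, the excess risk of a player who is Bayes against a rounded and uniformly perturbed record of the opponent's past moves. We obtain both bounds for the same strategy, with smaller constants and without one of the monotonicity conditions. The idea is to enclose each loss between a forward and a backward difference of the Bayes envelope, and then to work only with the envelope.

In the notation of [3], $M$ is the set of moves of player I, and the moves of player II are represented by a set $N^*$ of non-negative loss functions on $M$. The value of $\sigma\in N^*$ at $\epsilon\in M$ is written $\epsilon\sigma$. We identify $\epsilon$ with the unit mass at $\epsilon$. For a finitely supported *signed* measure $w$, let $w\sigma$ be the integral of $\sigma$, and define the Bayes envelope by

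$$R(w)=\inf\{w\sigma\mid\sigma\in N^*\}.$$

Call $\sigma$ Bayes versus $w$ if $w\sigma=R(w)$. For a fixed sequence $\boldsymbol\epsilon=(\epsilon_1,\epsilon_2,\dots)$, let $G_n$ be the empirical distribution of the first $n$ terms. The quantity to be bounded is $\sum_1^nE(\epsilon_i\sigma_i)-nR(G_n)$, where $\sigma_i$ is the randomized move of player II at stage $i$.

Play against a perturbed past originates with Hannan [6], whose summation identity and lemma on translated cubes underlie [3]. The simplest analysis known to us is that of Kalai and Vempala [10]; see also [7] and [9]. It introduces an auxiliary player who sees one move ahead, bounds that player's loss by the "be the leader" inequality, and compares the two players. Abernethy, Lee, Sinha and Tewari [1] instead telescope a smoothed envelope and estimate its derivatives. Increments of an optimal value also appear in [7], Theorem 2.3, and in the lower bounds of [4] and [5]. The perturbed optimal value is used in [8], Lemma 14.3, to compare the two players, and the perturbation is varied one coordinate at a time in [2] and [9].

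We borrow from this work the telescoping and the translation of one random coordinate. We do not need the auxiliary player, derivatives, a separate argument for the lower bound, or a measurable choice of Bayes responses. No result of the cited papers is used in the proofs.

**2. The main result.** The conditions on the game in [3] are

(A1) every sequence in $N^*$ has a subsequence converging pointwise to a member of $N^*$;

(A2) $0\le\epsilon\sigma\le B<\infty$ for all $\epsilon\in M$ and $\sigma\in N^*$.

Condition (A1), applied to a minimizing sequence, yields a Bayes response to every finitely supported $w$. We have no other use for it. Assume (A2), and put $d(\epsilon,\epsilon')=\sup_\sigma|\epsilon\sigma-\epsilon'\sigma|$.

The strategy is as follows. Fix points $a_1,a_2,\dots$ of $M$, non-decreasing integers $J_i\ge1$, and non-decreasing constants $H_i>0$. Let $\epsilon_i'$ be a point of $A_i=\{a_1,\dots,a_{J_i}\}$ nearest to $\epsilon_i$ under $d$, and put $D_n=\sum_1^nd(\epsilon_i,\epsilon_i')$. With $Z_1,Z_2,\dots$ independent and uniform on $[0,1]$, set

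$$S_i=\epsilon_1'+\dots+\epsilon_i',\qquad U_i=H_i\sum_{j\le J_i}Z_ja_j,\qquad W_i=S_i+U_i,$$

with $S_0=U_0=W_0=0$, $J_0=0$ and $A_0=\emptyset$. Player II chooses

$$\sigma_i\ \text{ Bayes versus }\ W_{i-1},\qquad i\ge1. \tag{1}$$

Thus $\sigma_1$ is arbitrary. Ties may be broken in any way, measurable or not.

If $v\ge0$ has total mass $|v|$, then $0\le v\sigma\le B|v|$ for every $\sigma$. Hence, for every signed $w$,

$$0\le R(w+v)-R(w)\le B|v|. \tag{2}$$

In particular, the differences

$$X_i=R(W_{i-1}+\epsilon_i')-R(W_{i-1}),\qquad Y_i=R(W_{i-1})-R(W_{i-1}-\epsilon_i')$$

lie in $[0,B]$ and are continuous functions of finitely many $Z_j$. The proof consists of three observations about them.

*They enclose the loss.* By (1), $R(W_{i-1}\pm\epsilon_i')\le(W_{i-1}\pm\epsilon_i')\sigma_i=R(W_{i-1})\pm\epsilon_i'\sigma_i$. The two signs give

$$X_i\le\epsilon_i'\sigma_i\le Y_i. \tag{3}$$

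*The forward differences nearly sum to the envelope.* Telescoping gives

$$R(W_n)-\sum_1^nX_i=\sum_1^n\{R(S_i+U_i)-R(S_i+U_{i-1})\}.$$

Since $U_i\ge U_{i-1}$, (2) places this number in $[0,B|U_n|]$. It places $R(W_n)-R(S_n)$ in the same interval. Therefore

$$\Big|\sum_1^nX_i-R(S_n)\Big|\le B|U_n|. \tag{4}$$

*The two differences are close in mean.* Suppose that $\epsilon_i'=a_j$ with $j\le J_{i-1}$, and write $H=H_{i-1}$. Given all the variables except $Z_j$, we have $W_{i-1}=w+ta_j$, with $w$ fixed and $t$ uniform on $[0,H]$. Then $Y_i=f(t)$ and $X_i=f(t+1)$, where $f(t)=R(w+ta_j)-R(w+(t-1)a_j)\in[0,B]$. The conditional mean of $Y_i-X_i$ is thus

$$\frac1H\int_0^H\{f(t)-f(t+1)\}\,dt=\frac1H\Big\{\int_0^1f-\int_H^{H+1}f\Big\}\le\frac BH. \tag{5}$$

At any other stage $\epsilon_i'\notin A_{i-1}$, so $J_i>J_{i-1}$. There are at most $J_n$ such stages up to $n$, and $Y_i-X_i\le B$ at each. Consequently

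$$\sum_1^nE(Y_i-X_i)\le B\Big\{J_n+\sum_1^{n-1}H_i^{-1}\Big\}. \tag{6}$$

To finish, recall that replacing $\epsilon_i'$ by $\epsilon_i$ changes any loss by at most $d(\epsilon_i,\epsilon_i')$, so that $|R(S_n)-nR(G_n)|\le D_n$. Lower and upper integrals are monotone, and $E|U_n|=\frac12H_nJ_n$. Hence (3) and (4) yield

$$\sum_1^nEX_i-D_n\le\sum_1^nE(\epsilon_i\sigma_i)\le\sum_1^nEY_i+D_n,\qquad\Big|\sum_1^nEX_i-nR(G_n)\Big|\le\tfrac12BH_nJ_n+D_n.$$

Together with (6), these inequalities prove

THEOREM 1. *Assume* (A2), *and let $H_i>0$ and $J_i\ge1$ be non-decreasing. Let $\sigma_1,\sigma_2,\dots$ be any responses satisfying* (1); *these exist under* (A1). *Then, for every $\boldsymbol\epsilon$ and $n$,*

$$-\tfrac12BH_nJ_n-2D_n\le\sum_1^nE(\epsilon_i\sigma_i)-nR(G_n)\le B\Big\{\tfrac12H_nJ_n+J_n+\sum_1^{n-1}H_i^{-1}\Big\}+2D_n, \tag{7}$$

*whether $E$ denotes the lower or the upper integral.*

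This contains Theorem 1 of [3], which has $H_nJ_n$ in place of $\frac12H_nJ_n$ and $2\sum_1^nH_i^{-1}$ in place of $\sum_1^{n-1}H_i^{-1}$, and which also requires $i/H_i$ to be non-decreasing. The two corollaries in [3] follow as they do there.

COROLLARY 1. *Assume* (A1) *and* (A2), *and let $M$ have $m$ elements. With $A_i=M$, $J_i=m$ and $H_i=i^{1/2}$, the average excess risk $n^{-1}\sum_1^nE(\epsilon_i\sigma_i)-R(G_n)$ is $O(n^{-1/2})$ uniformly in $\boldsymbol\epsilon$.*

PROOF. In (7), $D_n=0$ and $\sum_1^{n-1}H_i^{-1}\le2n^{1/2}$. ∎

COROLLARY 2. *Assume* (A1) *and* (A2), *and let $(M,d)$ be totally bounded. For suitable $a_j$, $H_i$ and $J_i$, the average excess risk tends to zero uniformly in $\boldsymbol\epsilon$.*

PROOF. Let $a_1,a_2,\dots$ list in turn finite $1/k$-nets of $M$, for $k=1,2,\dots$; repetitions are harmless. Take $H_i=i^{1/3}$ and $J_i=\lceil i^{1/3}\rceil$. Then $\sup_\epsilon d(\epsilon,A_i)\to0$, so $D_n=o(n)$ uniformly in $\boldsymbol\epsilon$. The other terms in the bounds (7) are $O(n^{2/3})$. ∎

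**3. Games with countable $M$.** The same three observations prove Theorem 2 of [3]. Because (5) involves only one coordinate, no lemma on translates of an infinite-dimensional cube is needed.

Let $M=\{1,2,\dots\}$, and suppose that

(A3) $\sum_{\epsilon\in M}\epsilon\sigma\le B<\infty$ for all $\sigma\in N^*$.

Then $w\sigma$ and $R(w)$ are finite for every bounded real sequence $w$. Under (A1), Fatou's lemma applied along a minimizing sequence supplies a Bayes response when $w\ge0$. There is now no rounding. We take $\epsilon_i'=\epsilon_i$ and $U_i=H_i(Z_1,Z_2,\dots)$ for $i\ge1$, and define $S_i$, $W_i$, $X_i$, $Y_i$ as before.

THEOREM 2. *Assume* (A3), *and let $H_i>0$ be non-decreasing. If each $\sigma_i$ is Bayes versus $W_{i-1}$, then for every $\boldsymbol\epsilon$ and $n$, with lower or upper integrals,*

$$-BH_n\le\sum_1^nE(\epsilon_i\sigma_i)-nR(G_n)\le B\Big\{H_n+2\sum_1^nH_i^{-1}\Big\}. \tag{8}$$

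PROOF. The infimum defining $R$ may be restricted to a countable $l_1$-dense subset of $N^*$, so $X_i$ and $Y_i$ are measurable. Inequality (3) is unchanged, and (2) holds with $|v|=\sup_jv_j$. With $H_0=0$ we have $|U_i-U_{i-1}|\le H_i-H_{i-1}$ and $|U_n|\le H_n$. The argument for (4) therefore gives $|\sum_1^nX_i-nR(G_n)|\le BH_n$. Finally, (5) applies at every stage except the first. Thus

$$-BH_n\le\sum_1^nE(\epsilon_i\sigma_i)-nR(G_n)\le B\Big\{H_n+1+\sum_1^{n-1}H_i^{-1}\Big\}.$$

This implies (8) if $\sum_1^nH_i^{-1}\ge1$. Otherwise $n<H_n$, and the upper bound in (8) holds because the total loss is at most $Bn$. ∎

**4. Concluding remarks.** The saving over the method of [10] comes from (3). To reach the full theorem by that method, one bounds the auxiliary player's loss under a growing perturbation, compares the expected losses of the two players, and proves a reverse inequality for the lower bound. One must also show that the auxiliary losses are measurable, since a pointwise bound on a sum does not bound the sum of the upper integrals. Here the single estimate (4) handles the growing perturbation in both directions, and the responses are replaced by continuous functions before anything is integrated.

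Measurability can in fact be read off from the proof. Suppose that $j\le J_{i-1}$ in the setting of Section 2, and repeat (3) with a step $h>0$:

$$\frac{R(W_{i-1}+ha_j)-R(W_{i-1})}{h}\le a_j\sigma_i\le\frac{R(W_{i-1})-R(W_{i-1}-ha_j)}{h}.$$

Both quotients lie in $[0,B]$, and the calculation (5) with shift $h$ shows that their means differ by at most $Bh/H_{i-1}$. Letting $h\downarrow0$, we see that $a_j\sigma_i$ has equal lower and upper integrals. It is therefore measurable for the completed probability measure, however ties are broken. This is a form of the classical almost everywhere differentiability of concave functions ([11], Section 25). It covers the terms for whose sake a special selection is constructed under (A1) in Section 4 of [3]. We make no measurability claim for losses at points outside $A_{i-1}$, and Theorem 1 needs none.

Exact Bayes responses can also be dispensed with. If (1) is weakened to $W_{i-1}\sigma_i\le R(W_{i-1})+\eta_i$ for constants $\eta_i>0$, then (3) becomes $X_i-\eta_i\le\epsilon_i'\sigma_i\le Y_i+\eta_i$. Since (4)–(6) do not involve the responses, each bound in (7) and (8) widens by $\sum_1^n\eta_i$. Such responses always exist, so with $\eta_i=2^{-i}$ both corollaries hold for the modified strategy without (A1).
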